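# Short Proofs of the Universal Reliability Bounds for Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Hayashi, Matsuura, and Cheng recently determined the high-rate reliability of universal constant-composition codes for classical-quantum channels with a finite input alphabet and a finite-dimensional output. One sequence of codes attains the sandwiched Rényi random-coding exponent on every channel, and at rates strictly above the critical rate no unitary-invariant decoder does better. We give elementary, self-contained proofs of both statements. Our decoder is the ordinary square-root measurement for the outputs of a uniformly random channel. A single operator inequality compares the outputs of any channel with these averaged states, and it yields the exponent at every blocklength with an explicit polynomial prefactor. The converse follows from a change of measure and Chebyshev's inequality. The proofs use no representation theory, measured divergences, regularization, additivity theorem, minimax theorem, or large-deviation theorem.

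***Introduction.*** — Below the capacity of a noisy channel, the decoding error can be made exponentially small in the number of channel uses. The best exponent is the *reliability function*. For a classical channel at high rates, it is attained by *universal* codes, whose encoder and decoder are chosen without knowing the channel [1].

For a known classical-quantum channel, the high-rate reliability is expressed through the Petz Rényi divergence. The converse is due to Dalai and to Dalai and Winter [2, 3], and matching codes were found by Renes, Li and Yang, and Cheng and Liu [4–6]. Universal codes reach the capacity [7, 8], but the exponents first obtained for them were smaller [7, 9].

Watanabe, Hayashi, Matsuura, and Cheng [10] showed that some loss is unavoidable and identified it. Their main result has two halves: a sphere-packing bound for unitary-invariant decoders, and a universal random-coding bound that meets it at high rates. In both, the sandwiched Rényi divergence takes the place of the Petz divergence.

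In this paper, we prove both halves by short direct arguments. The asymptotic statements belong to Ref. [10]. Our contribution is the proofs, together with a closed-form decoder and a finite-blocklength bound. We use only textbook matrix analysis, the size of a type class, and Chebyshev's inequality.

***Codes and exponents.*** — Let $\mathcal X$ be a finite alphabet, and let $\mathcal D(\mathcal H)$ be the set of states on a Hilbert space of dimension $d<\infty$. A channel is a map $W:x\mapsto\rho_x\in\mathcal D(\mathcal H)$. For a family of operators $(B_x)_{x\in\mathcal X}$, we write $B_{x^n}:=B_{x_1}\otimes\cdots\otimes B_{x_n}$. Logarithms are natural.

A code of composition $P_n$ consists of $M$ words $x^n(1),\dots,x^n(M)$ in the type class $T^n_{P_n}$ and a measurement $\{\Lambda_m\}_{m=1}^M$. Its error probability is
$$
P_e^n(W):=\frac1M\sum_{m=1}^M\operatorname{Tr}[\rho_{x^n(m)}(I-\Lambda_m)].
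$$
The decoder is *unitary-invariant* if each $\Lambda_m$ commutes with $U^{\otimes n}$ for every unitary $U$.

The sandwiched Rényi divergence [11, 12] and its Augustin information are
$$
\widetilde D_\alpha(\rho\|\sigma):=\frac{1}{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad
\widetilde I^{\rm Aug}_\alpha(P;W):=\min_{\sigma\in\mathcal D(\mathcal H)}\sum_xP(x)\widetilde D_\alpha(\rho_x\|\sigma).
$$
Throughout, $\alpha=1/(1+s)$ and $A_P(s):=s\,\widetilde I^{\rm Aug}_{\alpha}(P;W)$. The exponent of interest is
$$
\widetilde E(P,R,W):=\sup_{1/2\le\alpha<1}\frac{\alpha-1}{\alpha}\big(R-\widetilde I^{\rm Aug}_\alpha(P;W)\big)=\sup_{0<s\le1}\big(A_P(s)-sR\big).\tag{1}
$$
As in Ref. [10], the critical rate is the left derivative of $A_P$ at $s=1$. We write it as a lower limit, so that its existence need not be discussed:
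$$
R_{\rm crit}:=\liminf_{s\uparrow1}\frac{A_P(1)-A_P(s)}{1-s}.\tag{2}
$$

***Sphere-packing bound for invariant decoders.*** — We begin with the converse.

**Theorem 1** (Sphere-packing bound; Theorem 1 of Ref. [10]). *Let $W$ be a channel, let $P_n\to P$, and let $R>R_{\rm crit}$. Every sequence of codes with compositions $P_n$, sizes satisfying $\liminf_n\frac1n\log M_n\ge R$, and unitary-invariant decoders obeys*
$$
\limsup_{n\to\infty}-\frac1n\log P_e^n(W)\le\widetilde E(P,R,W).\tag{3}
$$

Ref. [10] writes the range as $R_{\rm crit}\le R$ and gives its proof for $R_{\rm crit}<R<I(P;W)$, where $I(P;W)$ is the mutual information. We need no upper restriction on $R$. The endpoint $R=R_{\rm crit}$ cannot be included for all channels: the qubit channel in the End Matter has $R_{\rm crit}=0$, and a code with one word never errs.

Appendix B contains the proof. It starts from an observation of Ref. [10]: an invariant decoder commutes with $\sigma^{\otimes n}$ for every state $\sigma$. That work continues with pinching, a Hoeffding theorem for correlated hypotheses, a minimax theorem, and a perturbation analysis of the saddle point.

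We instead use the commutation to insert $(\sigma^{s/2})^{\otimes n}$ on both sides of the output state. This replaces $W$ by the memoryless channel $V_x\propto(\sigma^{s/2}\rho_x\sigma^{s/2})^\alpha$ at an explicit exponential cost, and a dimension count shows that the code fails on $V$. The argument is an operator version of Haroutunian's change of measure [13], followed by the typical-subspace strong converse [14]. The states $V_x$ are familiar from the fixed-point equation for the sandwiched Augustin center [15].

***Universal random-coding bound.*** — The matching achievability statement holds at every blocklength. Put
$$
v_n:=e\,(n+1)^{|\mathcal X|d^2}.
$$

**Theorem 2** (Universal random-coding bound). *For every $n$-type $P_n$ and every $1\le M\le|T^n_{P_n}|$, there is a code with $M$ distinct words of type $P_n$ and a unitary-invariant decoder such that*
$$
P_e^n(W)\le 2v_n^3\,M^s\,e^{-nA_{P_n}(s)}\tag{4}
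$$
*simultaneously for all channels $W:\mathcal X\to\mathcal D(\mathcal H)$ and all $0<s\le1$.*

*In particular, let $P_n\to P$ and $0\le R\le H(P)$. Then one sequence of codes, with compositions $P_n$ and rates tending to $R$, satisfies*
$$
\liminf_{n\to\infty}-\frac1n\log P_e^n(W)\ge\widetilde E(P,R,W)\quad\text{for every }W.\tag{5}
$$

Equation (5) is Theorem 2 of Ref. [10]. The proof there combines the Csiszár–Körner packing lemma with the logarithmic quotient decoder of Beigi and Tomamichel [16]. It establishes a duality formula for the measured Augustin information and obtains the decoder by maximizing a log-determinant over Schur–Weyl blocks. It then reaches the sandwiched quantity through an additivity theorem and a second level of blocking.

Our proof, in Appendix C, needs none of these steps. Let $d\sigma$ be the uniform (normalized Lebesgue) measure on $\mathcal D(\mathcal H)$, and let $dV=\prod_x dV_x$ be the uniform measure on channels. Define
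$$
\tau(x^n):=\int V_{x^n}\,dV,\qquad \omega:=\int\sigma^{\otimes n}\,d\sigma .\tag{6}
$$
With $\tau_m:=\tau(x^n(m))$, the decoder is
$$
\Lambda_m:=\Big(\sum_l\tau_l\Big)^{-1/2}\tau_m\Big(\sum_l\tau_l\Big)^{-1/2}.\tag{7}
$$
The key step is the inequality
$$
\rho_{x^n}\le v_n^2\,e^{-nA_{P_n}(s)}\,\tau(x^n)^{1+s}\,\omega^{-s},\qquad x^n\in T^n_{P_n}.\tag{8}
$$
The channel enters its right-hand side only through a scalar. After we apply $t^s\le1+t$, the same is true of $s$. The codebook therefore has to control just one number, which is independent of $W$ and $s$, and a random choice does so.

The states (6) are integral versions of Hayashi's universal states [7]; see also Ref. [17]. Matsuura, Hayashi, and Hsieh [9] used Hayashi's states with a quotient decoder, and obtained an exponent involving the Petz information of order $1-s$. It is Eq. (8) that produces the sandwiched information of order $1/(1+s)$. Measuring each channel against its own target error is in the spirit of Feder and Merhav's competitive minimax decoding [18].

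***Discussion.*** — The two proofs show where the sandwiched divergence comes from. Both work with $\sigma^{s/2}\rho_x\sigma^{s/2}$, or with the isospectral operator $\rho_x^{1/2}\sigma^s\rho_x^{1/2}$, and both regard its normalized $\alpha$th power as the output of an auxiliary channel. In the converse, an invariant code must fail on the auxiliary channel. In the direct part, the auxiliary channel is dominated by the uniform mixture of all channels. In each case the normalizing constant is the trace that defines $\widetilde D_\alpha$.

The End Matter recovers from Theorems 1 and 2 the strict loss relative to channel-aware coding, for arbitrary decoders and a worst-case output rotation. We do not determine the reliability at or below $R_{\rm crit}$.

## End Matter

The invariance assumption can be dropped if the code must work for every orientation of the output.

**Corollary 3** (Unknown output rotation). *Let $P_n\to P$ and $R_{\rm crit}<R\le H(P)$. Among sequences of codes with compositions $P_n$, rates tending to $R$, and arbitrary decoders, the best exponent of $\max_UP_e^n(UWU^\dagger)$ is $\widetilde E(P,R,W)$.*

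*Proof.* The right-hand side of Eq. (4) is the same for all rotations of $W$, which gives achievability. Conversely, the maximum over $U$ is at least the Haar average. This average is the error on $W$ of the invariant decoder $\int (U^\dagger)^{\otimes n}\Lambda_mU^{\otimes n}dU$, so Theorem 1 applies. ∎

Consider the example of Ref. [10], with outputs $|\psi_\pm\rangle=\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle$, where $0<p<1/2$, and with $P$ uniform. Let $\bar\rho=\operatorname{diag}(1-p,p)$, and let $H_\beta$ be its Rényi entropy of order $\beta$. For $0<s<1$, concavity of the logarithm and Hölder's inequality give
$$
\frac s2\sum_\pm\widetilde D_\alpha(\psi_\pm\|\sigma)=-\frac12\sum_\pm\log\langle\psi_\pm|\sigma^s|\psi_\pm\rangle\ge-\log\operatorname{Tr}[\bar\rho\sigma^s]\ge sH_{1/(1-s)},
$$
with equality for $\sigma\propto\bar\rho^{1/(1-s)}$. Hence $A_P(s)=sH_{1/(1-s)}$. The quotient in Eq. (2) equals $\log[1+(p/(1-p))^{1/(1-s)}]$, so $R_{\rm crit}=0$.

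Channel-aware codes achieve the exponent $\max_{0\le s\le1}s(H_{1+s}-R)$ [6, 19]. For $0<R<H_1$, the supremum in Eq. (1) is positive and is attained at some $s>0$. Since $H_{1/(1-s)}<H_{1+s}$, the loss is strict. Ref. [10] also treats this example by a separate argument, with phase rotations only and with a phase independent of $n$. We do not reprove that refinement.

## Appendix A: Preliminaries

### 1. Matrix analysis

We use Hölder's inequality for Schatten norms and the following standard facts [20]. On Hermitian matrices, the map $X\mapsto\operatorname{Tr}f(X)$ is concave if $f$ is concave, and strictly convex if $f$ is strictly convex. If $f$ is continuously differentiable, so is this map, with gradient $f'(X)$.

We also need a remark on commutation.

**(C)** If an operator commutes with $U_{x^n}$ for every family of unitaries $(U_x)$, then it commutes with $B_{x^n}$ for every family of operators $B_x\ge0$.

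For $B_x>0$, take $U_x=B_x^{it}$ and differentiate at $t=0$. This shows that the operator commutes with $\log B_{x^n}$, and the general case follows by continuity. For a constant word, (C) says that commuting with every $U^{\otimes n}$ implies commuting with every $B^{\otimes n}$, $B\ge0$.

### 2. Entropic quantities

For $0<s\le1$ and $\sigma\in\mathcal D(\mathcal H)$, set
$$
Q_x(s,\sigma):=\operatorname{Tr}\big|\sigma^{s/2}\rho_x^{1/2}\big|^{2\alpha}=\operatorname{Tr}(\sigma^{s/2}\rho_x\sigma^{s/2})^\alpha=\operatorname{Tr}(\rho_x^{1/2}\sigma^s\rho_x^{1/2})^\alpha
$$
and
$$
F_P(s,\sigma):=-(1+s)\sum_{x:P(x)>0}P(x)\log Q_x(s,\sigma).
$$
Then $A_P(s)=\min_\sigma F_P(s,\sigma)$.

The function $Q_x$ is jointly continuous, and it vanishes exactly when $\sigma\rho_x=0$. Hölder's inequality gives $Q_x^{1/(2\alpha)}\le\|\sigma^{s/2}\|_{2/s}\|\rho_x^{1/2}\|_2=1$. Also, $Q_x(s,I/d)\ge d^{-s\alpha}$. Therefore
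$$
0\le A_P(s)\le s\log d.\tag{A1}
$$
Because $e^{-F_P}$ is continuous and $\mathcal D(\mathcal H)$ is compact, the minimum is attained and $A_P$ is continuous on $(0,1]$.

All terms of $F_P$ are nonnegative, so the entrywise inequality $P'\ge(1-\varepsilon)P$ implies $A_{P'}\ge(1-\varepsilon)A_P$. Consequently,
$$
P_n\to P\quad\Longrightarrow\quad\liminf_nA_{P_n}(s)\ge A_P(s).\tag{A2}
$$

### 3. Types

For an $n$-type $P$, every word in $T_P^n$ has probability $e^{-nH(P)}$ under $P^{\otimes n}$, and [1]
$$
(n+1)^{-|\mathcal X|}e^{nH(P)}\le|T^n_P|\le e^{nH(P)}.\tag{A3}
$$

## Appendix B: Sphere packing by a change of measure (Proof of Theorem 1)

Fix $W$, $P$, $R$, and a sequence of codes as in Theorem 1. Let $L$ be the left-hand side of Eq. (3), and abbreviate $F=F_P$ and $A=A_P$. Let $\mathcal D_P$ be the set of states $\sigma$ for which $F(s,\sigma)$ is finite. This set does not depend on $s$, and it contains every full-rank state.

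### 1. The tilted channel

**Lemma S.1** (Slope of $F$). *On $(0,1)\times\mathcal D_P$, the derivative $r:=\partial_sF$ exists and is jointly continuous and nonnegative. For $\sigma>0$,*
$$
r(s,\sigma)=\sum_xP(x)D(V_x\|\sigma),\qquad V_x:=\frac{(\sigma^{s/2}\rho_x\sigma^{s/2})^\alpha}{Q_x(s,\sigma)},\tag{B1}
$$
*where $D(V\|\sigma)=\operatorname{Tr}[V(\log V-\log\sigma)]$.*

*Proof.* The matrix $Z=\sigma^{s/2}\rho_x^{1/2}$ and its derivative $\partial_sZ=\frac12(\sigma^{s/2}\log\sigma)\rho_x^{1/2}$ are jointly continuous in $(s,\sigma)$. This includes singular $\sigma$, with the convention $0^{s/2}\log0=0$.

The map $(p,Z)\mapsto\operatorname{Tr}|Z|^p$ is continuously differentiable for $p>1$. Indeed, it equals $\frac12\operatorname{Tr}|X|^p$ for the Hermitian matrix $X=\left(\begin{smallmatrix}0&Z\\Z^\dagger&0\end{smallmatrix}\right)$, and $|t|^p$ is continuously differentiable in $(p,t)$. Since $2\alpha>1$, the chain rule shows that $r$ exists and is continuous.

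Now let $\sigma>0$ and $B=ZZ^\dagger$. From $\partial_sZ=\frac12(\log\sigma)Z$ and $\partial_s\alpha=-\alpha^2$, we get
$$
\partial_sQ_x=\alpha\operatorname{Tr}[B^\alpha\log\sigma]-\alpha^2\operatorname{Tr}[B^\alpha\log B]=-\alpha Q_x\big(\log Q_x+D(V_x\|\sigma)\big).
$$
Thus $\partial_s[-(1+s)\log Q_x]=D(V_x\|\sigma)$, which gives Eq. (B1). It follows that $r\ge0$ for $\sigma>0$, and then on all of $\mathcal D_P$ by continuity. ∎

### 2. Change of measure

**Proposition S.2** (Converse for fixed parameters). *If $(s,\sigma)\in(0,1)\times\mathcal D_P$ and $r(s,\sigma)<R$, then*
$$
L\le F(s,\sigma)-s\,r(s,\sigma).
$$

*Proof.* By continuity of $F$ and $r$, we may assume $\sigma>0$. Then $V_x$ is defined for every $x\in\mathcal X$, and $F_n:=F_{P_n}(s,\sigma)\to F(s,\sigma)$. Put
$$
g:=-\sum_xP(x)\operatorname{Tr}[V_x\log\sigma],\qquad h:=-\sum_xP(x)\operatorname{Tr}[V_x\log V_x],
$$
so that $r=g-h$. Fix $\delta$ with $0<2\delta<R-r$. Write $\sigma_n=\sigma^{\otimes n}$, $\rho_m=\rho_{x^n(m)}$, and $V_m=V_{x^n(m)}$. The definition of $V_x$ gives
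$$
\sigma_n^{s/2}\rho_m\sigma_n^{s/2}=e^{-nF_n}V_m^{1+s}.\tag{B2}
$$

Let $\Pi$ be the spectral projection of $\sigma_n$ for the interval $[e^{-n(g+\delta)},e^{-n(g-\delta)}]$. Let $V_m'$ be obtained from $V_m$ by setting to zero all eigenvalues outside $[e^{-n(h+\delta)},e^{-n(h-\delta)}]$.

In the product state $V_m$, each of the observables $-\log\sigma_n$ and $-\log V_m$ is a sum of $n$ independent, uniformly bounded random variables. Their means are $ng+o(n)$ and $nh+o(n)$, and their distributions do not depend on $m$. Chebyshev's inequality therefore gives, uniformly in $m$,
$$
\operatorname{Tr}[V_m'\Pi]\ge\operatorname{Tr}[V_m\Pi]-\operatorname{Tr}[V_m-V_m']\to1.
$$

By (C), $\Lambda_m$ commutes with $\sigma_n$, and hence with $\Pi$. In particular $\Pi\Lambda_m\ge0$, so
$$
\frac1{M_n}\sum_m\operatorname{Tr}[V_m'\Pi\Lambda_m]\le\frac{e^{-n(h-\delta)}\operatorname{Tr}\Pi}{M_n}\le\frac{e^{n(r+2\delta)}}{M_n}\to0.
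$$
The positive operators $K_m:=\Pi(I-\Lambda_m)$ thus satisfy $\frac1{M_n}\sum_m\operatorname{Tr}[V_m'K_m]\to1$.

It remains to return to $W$. The same commutation and the two spectral windows give
$$
I-\Lambda_m\ge e^{ns(g-\delta)}\sigma_n^{s/2}K_m\sigma_n^{s/2},\qquad V_m^{1+s}\ge e^{-ns(h+\delta)}V_m'.
$$
Together with Eq. (B2), these yield
$$
\operatorname{Tr}[\rho_m(I-\Lambda_m)]\ge e^{ns(g-\delta)-nF_n}\operatorname{Tr}[V_m^{1+s}K_m]\ge e^{ns(r-2\delta)-nF_n}\operatorname{Tr}[V_m'K_m].
$$
Averaging over $m$ shows that $L\le F(s,\sigma)-sr+2s\delta$. Let $\delta\downarrow0$. ∎

### 3. Choice of the parameters

The next lemma is the usual envelope argument [21].

**Lemma S.3** (Slope of $A$). *For $0<s<1$, the function $F(s,\cdot)$ has a unique minimizer $\sigma_s$. Moreover, $A$ is continuously differentiable on $(0,1)$, with $A'(s)=r(s,\sigma_s)$.*

*Proof.* We have $F(s,\sigma)=-(1+s)\Phi(\sigma^s)$, where
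$$
\Phi(Y):=\sum_{x:P(x)>0}P(x)\log\operatorname{Tr}(\rho_x^{1/2}Y\rho_x^{1/2})^\alpha
$$
is concave on $Y\ge0$. Suppose that $\sigma\ne\sigma'$ are both minimizers, and put $Y=(\sigma^s+\sigma'^s)/2$. Strict convexity of $t^{1/s}$ gives $c:=\operatorname{Tr}Y^{1/s}<1$. The state $Y^{1/s}/c$ is then strictly better than $\sigma$, because
$$
\Phi(c^{-s}Y)=\Phi(Y)-s\alpha\log c>\Phi(Y)\ge\Phi(\sigma^s).
$$
This contradiction proves uniqueness.

As $t\to s$, every limit point of $\sigma_t$ minimizes $F(s,\cdot)$, so $\sigma_t\to\sigma_s$. By minimality,
$$
F(t,\sigma_t)-F(s,\sigma_t)\le A(t)-A(s)\le F(t,\sigma_s)-F(s,\sigma_s).
$$
By the mean value theorem and Lemma S.1, both outer expressions equal $(t-s)(r(s,\sigma_s)+o(1))$. Hence $A'(s)=r(s,\sigma_s)$, which is continuous in $s$. ∎

*Proof of Theorem 1.* Since $R>R_{\rm crit}$, the mean value theorem shows that the set $J:=\{s\in(0,1):A'(s)<R\}$ is nonempty. Proposition S.2 with $\sigma=\sigma_s$ gives
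$$
L\le A(s)-sA'(s)\qquad(s\in J).
$$
Let $s$ tend to $s_*:=\inf J$ within $J$.

If $s_*>0$, continuity of $A'$ forces $A'(s_*)=R$. Hence $L\le A(s_*)-s_*R\le\widetilde E(P,R,W)$.

If $s_*=0$, then $A'\ge0$ and Eq. (A1) give $L\le0$. This suffices, since letting $s\downarrow0$ in Eq. (1) shows that $\widetilde E(P,R,W)\ge0$. ∎

## Appendix C: Universal coding with the square-root measurement (Proof of Theorem 2)

Fix $n$ and an $n$-type $P_n$, and write $v=v_n$ and $N=|T^n_{P_n}|$. We first record the properties of the states (6), then prove Eq. (8), and finally choose the codebook.

### 1. The universal states

The following properties parallel those of Hayashi's states [7]. The volume argument for (ii) is the one that Blum and Kalai used for universal portfolios [22].

**Lemma S.4** (Uniform mixtures).

(i) *The state $\tau(x^n)$ commutes with every $U^{\otimes n}$, and with $B_{x^n}$ for every family $B_x\ge0$. The state $\omega$ commutes with every $\sigma^{\otimes n}$ and every $\tau(x^n)$.*

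(ii) *For every state $\sigma$ and every channel $V$, we have $\sigma^{\otimes n}\le v\,\omega$ and $V_{x^n}\le v\,\tau(x^n)$. In particular, $\omega$ and $\tau(x^n)$ are positive definite.*

(iii) *We have $\frac1N\sum_{x^n\in T^n_{P_n}}\tau(x^n)\le v\,\omega$.*

*Proof.* (i) The measure $d\sigma$ is invariant under unitary conjugation. Hence $\tau(x^n)$ commutes with every $U_{x^n}$, and $\omega$ commutes with every $U^{\otimes n}$. Now apply (C). In particular, $\tau(x^n)$ commutes with every $\sigma^{\otimes n}$, and so with their average $\omega$.

(ii) Let $\varepsilon=1/(n+1)$. The convex body $\mathcal D(\mathcal H)$ has dimension $d^2-1$, so its subset $(1-\varepsilon)\sigma+\varepsilon\mathcal D(\mathcal H)$ has measure $\varepsilon^{d^2-1}$. Every state in this subset dominates $(1-\varepsilon)\sigma$, and $(1-\varepsilon)^n\ge1/e$. Restricting the integrals (6) to such subsets gives
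$$
\sigma^{\otimes n}\le e(n+1)^{d^2-1}\omega,\qquad V_{x^n}\le e(n+1)^{|\mathcal X|(d^2-1)}\tau(x^n).\tag{C1}
$$

(iii) For each channel $V$, Eqs. (A3) and (C1) give
$$
\frac1N\sum_{x^n\in T^n_{P_n}}V_{x^n}\le(n+1)^{|\mathcal X|}\Big(\sum_xP_n(x)V_x\Big)^{\otimes n}\le e(n+1)^{|\mathcal X|+d^2-1}\omega\le v\,\omega.
$$
Integrate over $V$. ∎

### 2. One operator bound for all channels

**Proposition S.5** (Domination). *For every channel $W$, every $0<s\le1$, and every $x^n\in T^n_{P_n}$,*
$$
\rho_{x^n}\le c\,\tau(x^n)^{1+s}\omega^{-s},\qquad c:=v^2e^{-nA_{P_n}(s)}.
$$

*Proof.* Write $\rho=\rho_{x^n}$ and $\tau=\tau(x^n)$. The two sides of $\sigma^{\otimes n}\le v\omega$ commute, so $\sigma^{\otimes n}\le(v\omega)^{1-s}(\sigma^s)^{\otimes n}$. Integrating over $\sigma$ and cancelling $\omega^{1-s}$ gives
$$
\omega^s\le v^{1-s}\int(\sigma^s)^{\otimes n}d\sigma.\tag{C2}
$$

Fix $\sigma$ and put $B_x:=(\rho_x^{1/2}\sigma^s\rho_x^{1/2})^\alpha$. This operator is $Q_x(s,\sigma)$ times a state, so Lemma S.4(ii) gives
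$$
B_{x^n}\le v\Big(\prod_{i=1}^nQ_{x_i}(s,\sigma)\Big)\tau.
$$
Again the two sides commute, so we may raise them to the power $1+s$:
$$
\rho^{1/2}(\sigma^s)^{\otimes n}\rho^{1/2}=B_{x^n}^{1+s}\le v^{1+s}e^{-nF_{P_n}(s,\sigma)}\tau^{1+s}\le v^{1+s}e^{-nA_{P_n}(s)}\tau^{1+s}.\tag{C3}
$$

Equations (C2) and (C3) give $\rho^{1/2}\omega^s\rho^{1/2}\le c\,\tau^{1+s}$. Equivalently, $Z^\dagger Z\le cI$ for $Z:=\omega^{s/2}\rho^{1/2}\tau^{-(1+s)/2}$. Hence also $ZZ^\dagger\le cI$. Since $\tau$ commutes with both $\rho$ and $\omega$, we have $Z=G^{-1/2}\rho^{1/2}$ with $G:=\tau^{1+s}\omega^{-s}$. Thus $G^{-1/2}\rho\,G^{-1/2}\le cI$, which is the claim. ∎

### 3. Construction of the code

We need one estimate for the square-root measurement. It is an order-$1/2$ instance of the tilting inequalities used in channel-aware coding; see Ref. [6] and Ref. [23, Lemma A.1]. At this order, it suffices to expand a square.

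**Lemma S.6** (Square-root measurement). *For $S\ge0$ and $T>0$,*
$$
\operatorname{Tr}[S^2(I-T^{-1/2}ST^{-1/2})]\le\operatorname{Tr}[S(T-S)].
$$

*Proof.* Expanding $\|ST^{-1/2}S^{1/2}-T^{1/2}S^{1/2}\|_2^2\ge0$ gives
$$
\operatorname{Tr}[S^2T^{-1/2}ST^{-1/2}]+\operatorname{Tr}[ST]\ge2\operatorname{Tr}[ST^{1/2}ST^{-1/2}].
$$
In an eigenbasis of $T$, with eigenvalues $t_i$, the right-hand side equals
$$
\sum_{i,j}|S_{ij}|^2\Big(\sqrt{t_i/t_j}+\sqrt{t_j/t_i}\Big)\ge2\operatorname{Tr}S^2.
$$
Rearranging proves the lemma. ∎

**Proposition S.7** (Codebook). *For $1\le M\le N$, there are $M$ distinct words in $T^n_{P_n}$ for which the decoder (7) satisfies*
$$
\sum_{m=1}^M\operatorname{Tr}[\tau_m^2\omega^{-1}(I-\Lambda_m)]\le vM^2.\tag{C4}
$$

*Proof.* The case $M=1$ is trivial, so let $M\ge2$. For any codebook, take $S=\omega^{-1/2}\tau_m$ and $T=\omega^{-1/2}\sum_l\tau_l$. Because $\omega$ commutes with every $\tau_l$, these operators are positive definite and $T^{-1/2}ST^{-1/2}=\Lambda_m$. By Lemma S.6, the left-hand side of Eq. (C4) is at most
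$$
\sum_{m}\sum_{l\ne m}\operatorname{Tr}[\tau_m\omega^{-1}\tau_l].\tag{C5}
$$

Since $\tau(x^n)\omega^{-1}\ge0$, the numbers $\operatorname{Tr}[\tau(x^n)\omega^{-1}\tau(y^n)]$ are nonnegative. By Lemma S.4(iii), their sum over all $x^n,y^n\in T^n_{P_n}$ is at most $vN^2$. A uniformly random $M$-element subset of $T^n_{P_n}$ contains a given pair of distinct words with probability $\frac{M(M-1)}{N(N-1)}\le\frac{M^2}{N^2}$. The mean of (C5) is therefore at most $vM^2$, so some subset satisfies Eq. (C4). ∎

### 4. Combining the bounds

*Proof of Theorem 2.* Take the code of Proposition S.7. It depends on neither $W$ nor $s$, and its decoder is unitary-invariant by Lemma S.4(i).

Apply Proposition S.5, and then apply $t^s\le1+t$ to the operator $\tau_m\omega^{-1}/M$, which commutes with $\tau_m$:
$$
\rho_{x^n(m)}\le cM^s\,\tau_m\Big(\frac{\tau_m\omega^{-1}}{M}\Big)^s\le cM^s\Big(\tau_m+\frac{\tau_m^2\omega^{-1}}{M}\Big).
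$$
Take the trace against $I-\Lambda_m$ and average over $m$. The first term in parentheses contributes at most $1$, because $\tau_m$ is a state. The second contributes at most $v$, by Eq. (C4). Hence
$$
P_e^n(W)\le cM^s(1+v)\le2v^3M^se^{-nA_{P_n}(s)},
$$
which is Eq. (4).

Finally, let $P_n\to P$ and $0\le R\le H(P)$, and choose $M_n=\min\{\lceil e^{nR}\rceil,|T^n_{P_n}|\}$. By Eq. (A3), $\frac1n\log M_n\to R$. Equations (4) and (A2) give
$$
\liminf_{n\to\infty}-\frac1n\log P_e^n(W)\ge A_P(s)-sR
$$
for every $W$ and every $0<s\le1$. Taking the supremum over $s$ proves Eq. (5). ∎
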